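# Optimal readout exponents of universal reservoirs with finite-dimensional output under continuity constraints

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how complex the readout of a universal reservoir with $m$ outputs must be. The inputs are Lipschitz signals in a compact convex set, and the test targets are 1-Lipschitz functions of the last $T$ time units of the input. We define the readout exponent as the lower limit, as the error tends to zero, of the logarithm of the required polynomial degree divided by the entropy of the input. Without restrictions on the reservoir, its minimum is $1/m$. We prove that the minimum is $1/(m-k)$ if $k<m$ outputs have fading memory. For $m\ge3$, we prove that it is $1/(m-1)$ as soon as one output signal is continuous in time. It remains $1/(m-1)$ when all output signals are infinitely differentiable with uniformly bounded derivatives. Thus, fading memory costs one dimension for each output, whereas continuity in time costs one dimension in total. The optimal reservoirs are causal, use a periodic clock, depend on $T$, and attain the exponent along a sequence of accuracies. For bounded reservoirs, the same exponents govern the measurement precision needed by arbitrary readouts.

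**Keywords** Reservoir computing, Universality, Metric entropy, Waist inequality

Reservoir computing (RC) approximates an input–output system by combining a fixed dynamical part, the reservoir, with a trained static map, the readout [1,2]. Because the reservoir is never adjusted, it can be a physical device [3]. Most approximation theorems nevertheless enlarge the reservoir as the required error decreases [4–6]. If the reservoir and its number of outputs are fixed, the whole cost of accuracy falls on the readout.

A fixed reservoir is called universal if polynomial readouts approximate every target with fading memory. Sugiura et al. [7] gave a sufficient condition, the neighborhood separation property. In [8], they proved that finitely many outputs with fading memory cannot separate the inputs, although a universal reservoir with one output exists. That reservoir is a right inverse of a space-filling curve. It comes with no bound on the readout degree and no regularity in time. They later showed that their condition is also necessary and that the discontinuities of a universal finite reservoir are dense [9]. Roig et al. [10] extended the criterion to discrete time. These theorems are qualitative. They do not say what an additional output is worth, or how its worth depends on its regularity.

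In this paper, we answer both questions at the level of the leading exponent. Let $H(\varepsilon)$ be the entropy of the last $T$ time units of the input at accuracy $\varepsilon$. Let $D(\varepsilon)$ be the degree needed to approximate all 1-Lipschitz targets with memory $T$. The minimum of $\liminf_{\varepsilon\to0}\log_2D(\varepsilon)/H(\varepsilon)$ over universal $m$-output reservoirs is as follows.

| Requirement on the reservoir | Minimum |
|---|---|
| None | $1/m$ |
| $k<m$ outputs have fading memory | $1/(m-k)$ |
| One output is continuous in time ($m\ge3$) | $1/(m-1)$ |
| All outputs are smooth in time ($m\ge3$) | $1/(m-1)$ |

The second row strengthens the negative result of [8]: outputs with fading memory do not improve the exponent of the other outputs, even if we use $o(1/\varepsilon)$ of them. The last two rows show how far the positive result of [8] can be improved when the signals are not allowed to jump.

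The first row is essentially the entropy calculation of Kolmogorov and Tikhomirov [11] combined with Warren's sign counting [12]. Our contribution is the other three rows. For the second, we use Gromov's waist theorem [13,14]. The closest precedent for the last two is the theorem of Kolmogorov and Barzdin [15], generalized by Gromov and Guth [16], in which the exponent $1/(m-1)$ governs thick embeddings of finite graphs in $\mathbb R^m$. We borrow the ideas of slicing by hyperplanes and routing along separate lanes. However, a reservoir may have an unlimited hidden state, so its trajectories need not trace a fixed finite graph. We therefore replace their bisection argument with an evasion argument in the spirit of graph searching [17]. For the construction, we must superimpose infinitely many causal memories on the same outputs while keeping every derivative bounded.

We first define the readout exponent. Next, we prove the two lower bounds. We then construct reservoirs that attain them and conclude the paper.

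## Reservoir computing and the readout exponent

### Universality and readout degree

We use the right-infinite-time setting of [8]. Let $A\subset\mathbb R^n$ be a compact convex set with more than one point, and let $\|\cdot\|$ be any norm. By translating $A$ and passing to its affine hull, we assume that $0$ is an interior point of $A$. For $K>0$, let $U$ be the set of $K$-Lipschitz functions $u:[0,\infty)\to A$. We put $u(t)=u(0)$ for $t<0$.

A reservoir $\mathbb F=\{F_1,\dots,F_m\}$ consists of causal operators, that is, $F_iu(t)\in\mathbb R$ depends only on the restriction of $u$ to $[0,t]$. We write
$$x_u(t)=(F_1u(t),\dots,F_mu(t))$$
and use the maximum norm $|\cdot|$ for outputs. The reservoir is bounded if $\sup_{u,t}|x_u(t)|<\infty$.

Let $u_t$ be the history $\tau\mapsto u(t+\tau)$ on $[-t,0]$, and let $V^{\rm res}$ be the set of all histories. Its metric is
$$d(u_t,u'_{t'})=\sup_{0\le\tau\le\min(t,t')}w(\tau)\|u(t-\tau)-u'(t'-\tau)\|+|\theta(t)-\theta(t')|.$$
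Here, $w$ has values in $(0,1]$ and decreases to zero, and $\theta$ is bounded, continuous, and strictly increasing. We assume the conditions of [7,8] under which $d$ is a metric. The space $V^{\rm res}$ is then totally bounded [7, Proposition 5]. Moreover,
$$d(u_t,u_s)\le K|t-s|+|\theta(t)-\theta(s)|,\tag{1}$$
which tends to zero uniformly as $|t-s|\to0$.

**Definition 1** A reservoir is universal if, for every uniformly continuous $f:V^{\rm res}\to\mathbb R$ and $\varepsilon>0$, some polynomial $p$ satisfies $|f(u_t)-p(x_u(t))|\le\varepsilon$ for all $u\in U$ and $t\ge0$.

To measure the cost of approximation, we fix $T>0$ and put
$$d_T(u_t,u'_{t'})=\max_{0\le\tau\le T}\|u(t-\tau)-u'(t'-\tau)\|.$$
Let $\mathbb F_T^*$ be the set of targets $f:V^{\rm res}\to\mathbb R$ that are 1-Lipschitz with respect to $d_T$. It contains the linear delay targets $\lambda(u(t-\tau))$, where $\tau\in[0,T]$ and $\lambda$ is a linear functional of norm at most one.

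**Definition 2** The readout degree $D_{\mathbb F}(\varepsilon)$ is the least positive integer $D$ such that every $f\in\mathbb F_T^*$ is approximated as in Definition 1, with error at most $\varepsilon$, by a polynomial of total degree at most $D$. It is infinite if no such integer exists.

We distinguish two types of continuity.

**Definition 3** An output $F$ is input-continuous if, for every $t$, the map $u\mapsto Fu(t)$ is continuous under uniform convergence on $[0,t]$. It is time-continuous if, for every $u$, the signal $t\mapsto Fu(t)$ is continuous.

An output with fading memory, that is, one given by a continuous functional on $V^{\rm res}$, is input-continuous.

### Entropy of the input

Consider the 1-Lipschitz paths $[0,L]\to\mathbb R^n$ that start at $0$. Let $\mathcal N(L)$ be the least number of sets of uniform diameter at most $2$ that cover them. This number is finite by the Arzelà–Ascoli theorem and is non-decreasing in $L$. The scalar case of the following proposition is due to [11].

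**Proposition 1** *The limit $\kappa=\lim_{L\to\infty}L^{-1}\log_2\mathcal N(L)$ exists and satisfies $1\le\kappa<\infty$. If $n=1$, then $\kappa=1$.*

**Proof of Proposition 1** Fix $a>0$ and cut a path on $[0,jL]$ into $j$ pieces of length $L$. Record the starting point of each piece with error at most $a$. Given the previous record, $(3+2L/a)^n$ choices suffice. Also record a covering set that contains the piece after it is translated to start at $0$. Paths with the same records differ by at most $2+2a$. Rescaling space and time gives
$$\mathcal N\big(jL/(1+a)\big)\le\big((3+2L/a)^n\mathcal N(L)\big)^j.$$
Letting $j\to\infty$ and then $L\to\infty$ shows that the upper limit is finite and at most $1+a$ times the lower limit. Hence, the limit exists.

Zigzags of unit speed along a line, with steps of length $1+a$, give $\mathcal N(L)\ge2^{\lfloor L/(1+a)\rfloor}$. Thus, $\kappa\ge1$. If $n=1$, every path stays within distance $1$ of a zigzag with unit steps. Indeed, step upward exactly when the path at the end of the step is at least the present zigzag value. The error is monotone during the step and ends in $[-1,1]$. Thus, $\mathcal N(L)\le2^{\lceil L\rceil}$. □

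We define the entropy and the readout exponent by
$$H(\varepsilon)=\frac{\kappa KT}{\varepsilon},\qquad E(\mathbb F)=\liminf_{\varepsilon\to0}\frac{\log_2D_{\mathbb F}(\varepsilon)}{H(\varepsilon)}.\tag{2}$$

## Lower bounds on the readout degree

In this section, the reservoir may be unbounded and may depend on $\varepsilon$. It need not be universal. The proofs use only the linear delay targets.

### Test inputs and cells

We build test inputs from the loops in the following lemma, which we prove at the end of the section.

**Lemma 1** *For every $\alpha\in(0,1)$, there are numbers $P,a>0$ and $q\ge2^{1/\alpha}$ and a non-empty finite set $\Sigma$ of 1-Lipschitz paths $[0,P]\to\mathbb R^n$ with the following properties. Every path starts and ends at $0$, every subset of $\Sigma$ of diameter at most $2+a$ has at most $|\Sigma|/q$ elements, and $\log_2q\ge(1-\alpha)\kappa P$.*

Fix $\alpha<1/6$ and these data. We identify $\sigma\in\Sigma$ with the *block* $t\mapsto\varepsilon\sigma(Kt/\varepsilon)$, whose duration is $P_\varepsilon=P\varepsilon/K$. For small $\varepsilon$, any concatenation of blocks, or of convex combinations of blocks, is an admissible input. Put
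$$\eta=a\varepsilon/8,\qquad N=\lfloor T/P_\varepsilon\rfloor-1.$$
We call a set of blocks *narrow* if its diameter is at most $2\varepsilon+8\eta$. A narrow set contains at most a fraction $1/q$ of the blocks. Moreover,
$$N\log_2q\ge(1-\alpha)H(\varepsilon)-O(1).\tag{3}$$

**Lemma 2** *Let $\varepsilon$ be small and $D=D_{\mathbb F}(\varepsilon)<\infty$. There is a partition of $\mathbb R^m$ into finitely many semialgebraic sets, called cells, such that:*

*(a) an affine subspace of dimension $r$ meets at most $(C\varepsilon^{-n-2}D)^r$ cells, where $C$ is independent of $\varepsilon$, $m$, and $\mathbb F$;*

*(b) if $x_u(t)$ and $x_{u'}(t')$ are in the same cell, then $d_T(u_t,u'_{t'})\le2\varepsilon+4\eta$.*

**Proof of Lemma 2** Choose an $\eta/K$-net of $O(\varepsilon^{-1})$ delays in $[0,T]$. Choose $O(\varepsilon^{-n})$ linear functionals of norm at most one such that $\max_\lambda\lambda(v)\ge\|v\|-\eta$ for $v\in A-A$. For each resulting delay target, take a readout $p$ of degree at most $D$ and error at most $\varepsilon$.

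At reservoir outputs, these readouts have values in a fixed bounded interval. Cover it with a grid of $O(\varepsilon^{-1})$ points $i\eta$. We define the cells by the signs of all the polynomials $p-i\eta$.

The signs of $s$ polynomials of degree at most $D$ in $r$ variables form at most $(50sD)^r$ vectors in $\{-1,0,1\}^s$; see [12] and [18, Theorem 6.2.1]. This gives (a). At two outputs in one cell, each readout differs by at most $\eta$. Hence, the inputs differ by at most $2\varepsilon+2\eta$ at the chosen delays and by at most $2\varepsilon+4\eta$ at every delay in $[0,T]$. □

### Outputs with fading memory do not improve the exponent

**Theorem 1** *For every integer $r\ge0$ and $\beta\in(0,1)$, there are $c,\varepsilon_0>0$ with the following property. Let $\varepsilon<\varepsilon_0$, and let $\mathbb F$ consist of $r$ arbitrary outputs and at most $c/\varepsilon$ input-continuous outputs. If $D_{\mathbb F}(\varepsilon)$ is finite, then*
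$$r\log_2D_{\mathbb F}(\varepsilon)\ge(1-\beta)H(\varepsilon).$$

For $r=0$, the theorem says that the degree is infinite, which corresponds to the impossibility result in [8]. To prove it for all $r$, we find a set of inputs of nearly full entropy on which the input-continuous outputs are constant. We use the following theorem.

**Theorem 2** (Gromov [13]; see [14, Theorem 1.1]) *Let $1\le k\le N$ and let $\Phi:\mathbb R^N\to\mathbb R^k$ be continuous. There is a fiber $Z$ of $\Phi$ such that, for every $R>0$, the standard Gaussian measure of the closed Euclidean $R$-neighborhood of $Z$ is at least that of the centered ball of radius $R$ in $\mathbb R^k$.*

**Proof of Theorem 1** Choose disjoint compact intervals $I_\sigma\subset\mathbb R$, $\sigma\in\Sigma$, each of Gaussian measure $(1-\alpha)/|\Sigma|$. Choose $\mu\in(0,1]$ such that their closed $\mu$-neighborhoods are disjoint. These choices do not depend on $\varepsilon$. By linear interpolation, there is a continuous map $\pi$ from $\mathbb R$ to the convex hull of the blocks that equals $\sigma$ on the $\mu$-neighborhood of $I_\sigma$. For $\xi\in\mathbb R^N$, let $u^\xi$ be the concatenation of $\pi(\xi_1),\dots,\pi(\xi_N)$, followed by zero.

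Let $k$ be the number of input-continuous outputs. We may assume $k\ge1$ by adding a zero output. Because $N\sim KT/(P\varepsilon)$, suitable $c$ and $\varepsilon_0$ ensure that
$$2k\le\alpha\mu^2N.\tag{4}$$
Let $\Phi(\xi)$ consist of these $k$ outputs for the input $u^\xi$ at time $NP_\varepsilon$. This map is continuous. Let $Z$ be the fiber given by Theorem 2.

By Markov's inequality, the ball of radius $\sqrt{2k}$ in $\mathbb R^k$ has Gaussian measure at least $1/2$. By the same inequality, with probability at least $3/4$, at most $4\alpha N$ coordinates of $\xi$ lie outside $\bigcup_\sigma I_\sigma$. Hence, the set $G$ of points that have the latter property and are within $\sqrt{2k}$ of $Z$ has measure at least $1/4$.

For a cell $Q$, consider the points $\xi'\in Z$ with $x_{u^{\xi'}}(NP_\varepsilon)\in Q$. Let $\Sigma_i(Q)$ be the set of blocks in $\Sigma$ that equal $\pi(\xi'_i)$ for some such point. It is narrow by Lemma 2(b). Thus,
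$$Y_i(Q)=\bigcup_{\sigma\in\Sigma_i(Q)}I_\sigma$$
has Gaussian measure at most $1/q$.

Take $\xi\in G$, a point $\xi'\in Z$ within $\sqrt{2k}$ of it, and the cell $Q$ containing $x_{u^{\xi'}}(NP_\varepsilon)$. By Eq. (4), at most $\alpha N$ coordinates of $\xi$ and $\xi'$ differ by more than $\mu$. Therefore, $\xi_i\in Y_i(Q)$ for all but at most $5\alpha N$ indices. For a fixed $Q$, this event has probability at most
$$2^Nq^{-(1-5\alpha)N}\le q^{-(1-6\alpha)N}.$$
The outputs produced by $Z$ at time $NP_\varepsilon$ lie in an affine subspace of dimension $r$. Lemma 2(a) now gives
$$\tfrac14\le(C\varepsilon^{-n-2}D)^r\,q^{-(1-6\alpha)N}.$$
By Eq. (3), $r\log_2D\ge(1-7\alpha)H(\varepsilon)-O(\log(1/\varepsilon))$. Taking $\alpha=\beta/8$ proves Theorem 1. □

For the linear delay targets, the order $1/\varepsilon$ in Theorem 1 cannot be increased: $n\lceil KT/(2\varepsilon)\rceil$ delayed input coordinates approximate all of them with degree one.

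### Continuity in time costs one output

**Theorem 3** *For every $m\ge1$ and $\beta\in(0,1)$, there is $\varepsilon_0>0$ with the following property. Let $\varepsilon<\varepsilon_0$, and let $\mathbb F$ have $m$ outputs, at least one of which is time-continuous. If $D_{\mathbb F}(\varepsilon)$ is finite, then*
$$(m-1)\log_2D_{\mathbb F}(\varepsilon)\ge(1-\beta)H(\varepsilon).$$

We show that a single hyperplane in the output space must carry nearly all the entropy. Otherwise, a suitable input would drive the time-continuous output beyond every real number in finite time.

**Proof of Theorem 3** Let $F_1$ be time-continuous. We consider inputs that are infinite concatenations of blocks. For $t\ge NP_\varepsilon$, let $\omega(u,t)\in\Sigma^N$ be the word formed by the last $N$ blocks completed by time $t$. These blocks lie in $[t-T,t]$. The *density* of a set of words is its size divided by $|\Sigma|^N$.

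Divide $[0,P_\varepsilon)$ into $\lceil8P/a\rceil$ intervals of length at most $\eta/K$. Suppose that two pairs $(u,t)$ have outputs in the same cell and values of $t\bmod P_\varepsilon$ in the same interval. By Lemma 2(b), corresponding letters of their words differ by at most $2\varepsilon+5\eta$. Hence, the words associated with one cell and one interval lie in a product of $N$ narrow sets. Their density is at most $q^{-N}$.

By the Tarski–Seidenberg theorem, the projection of each cell to the first coordinate is a finite union of points and intervals. We can therefore partition $\mathbb R$ into non-empty, possibly degenerate intervals $I_1<\dots<I_s$ such that the hyperplanes $\{x:x_1=y\}$, $y\in I_i$, all meet the same cells. Put
$$W_i=\{\omega(u,t):F_1u(t)\in I_i\}.$$
By Lemma 2(a), the density of $W_i$ is at most
$$\lceil8P/a\rceil\,(C\varepsilon^{-n-2}D)^{m-1}q^{-N}.\tag{5}$$

We claim that some $W_i$ has density at least $1/(4(N+1))$. Suppose otherwise. Call a pair $(\omega,\omega')$ of words *$i$-clear* if none of the $N+1$ consecutive subwords of length $N$ of $\omega\omega'$ is in $W_i$. For a uniformly random pair, each subword is uniform. Thus, less than a quarter of the pairs fail to be $i$-clear.

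Call $\omega$ *$i$-safe* if $(\omega,\omega')$ is $i$-clear for more than half of the words $\omega'$. By Markov's inequality, more than half of all words are $i$-safe. An $i$-safe word is not in $W_i$.

Choose a 1-safe word $\omega_1$. Given an $i$-safe word $\omega_i$ with $i<s$, choose an $(i+1)$-safe word $\omega_{i+1}$ such that $(\omega_i,\omega_{i+1})$ is $i$-clear. This is possible because each requirement holds for more than half of the words. Let $u$ begin with $\omega_1\omega_2\cdots\omega_s$, and put $t_i=iNP_\varepsilon$.

We show by induction that $F_1u(t_i)$ lies to the right of $I_i$. For $i=1$, this follows from $\omega_1\notin W_1$. Suppose that it holds for some $i<s$. Because $(\omega_i,\omega_{i+1})$ is $i$-clear, $F_1u$ avoids $I_i$ throughout $[t_i,t_{i+1}]$. By continuity, it remains to the right of $I_i$. Because $\omega_{i+1}\notin W_{i+1}$, its final value is not in $I_{i+1}$ either. This completes the induction. However, no real number lies to the right of $I_s$, which proves the claim.

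The quantity (5) is therefore at least $1/(4(N+1))$. By Eq. (3),
$$(m-1)\log_2D\ge(1-\alpha)H(\varepsilon)-O(\log(1/\varepsilon)).$$
Taking $\alpha=\beta/8$ proves Theorem 3. □

It remains to construct the loops.

**Proof of Lemma 1** Fix $a\in(0,1)$ and let $L$ be large. Among the 1-Lipschitz paths on $[0,L]$ starting at $0$, choose an $a$-net $\Sigma_0$ with $|\Sigma_0|\le\mathcal N(2L/a)=2^{O(L)}$. Call a set *small* if its diameter is at most $2-2a$. The $a$-neighborhood of a small set has diameter at most $2$. Hence, fewer than $\mathcal N(L)$ small sets cannot cover $\Sigma_0$.

Put $q_0=(\mathcal N(L)-1)/\ln|\Sigma_0|$. There is a non-empty set $\Sigma_1\subset\Sigma_0$ whose small subsets all have at most $|\Sigma_1|/q_0$ elements. Otherwise, we could repeatedly remove a small set containing more than a fraction $1/q_0$ of the remaining paths. After at most $\mathcal N(L)-1$ removals, fewer than $|\Sigma_0|\exp(-(\mathcal N(L)-1)/q_0)=1$ paths would remain.

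The ball of radius $L$ is covered by at most $(1+2L)^n$ unit balls. Thus, some $\Sigma_2\subset\Sigma_1$ with $|\Sigma_2|\ge|\Sigma_1|/(1+2L)^n$ has all its endpoints within distance $2$ of each other. Its small subsets have at most $|\Sigma_2|/q_1$ elements, where
$$q_1=q_0/(1+2L)^n=2^{(\kappa+o(1))L}.$$

For each pair in $\Sigma_2^2$, follow the first path, move linearly for two time units to the endpoint of the second, and follow the second backward. This gives $|\Sigma_2|^2$ distinct 1-Lipschitz loops. A small set of loops lies in a product of two small sets, so it contains at most a fraction $q_1^{-2}$ of them.

Rescale space and time by $(2+a)/(2-2a)$ to obtain $\Sigma$ and $P$, and put $q=q_1^2$. As $L\to\infty$, we have $q\to\infty$ and $P^{-1}\log_2q\to\kappa(2-2a)/(2+a)$. Choosing $a$ small and then $L$ large proves Lemma 1. □

## Universal reservoirs that attain the lower bounds

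We prove the following theorem. In the first subsection, we describe a digital memory for one accuracy and the condition that the outputs must satisfy. In the second subsection, we place all the memories in the same outputs.

**Theorem 4** *Let $2\le e_1<e_2<\cdots$ be integers, $\varepsilon_j=2^{-e_j}$, and $S_j=\sum_{i\le j}H(\varepsilon_i)$.*

*(a) For every $m\ge1$, a bounded universal $m$-output reservoir exists that satisfies*
$$m\log_2D_{\mathbb F}(\varepsilon_j)\le(1+o(1))S_j\qquad(j\to\infty).$$

*(b) For every $m\ge3$, a bounded universal $m$-output reservoir exists that satisfies*
$$(m-1)\log_2D_{\mathbb F}(\varepsilon_j)\le(1+o(1))S_j\qquad(j\to\infty).$$
*Its output signals are infinitely differentiable, and their derivatives of each order are bounded uniformly in the input and time.*

### Condition for universality with a given degree

Fix integers $\nu\ge1$ and $J\ge8$, and put $h_j=J^{-e_j}$ and $g_j=Jh_j$. Then, $h_j\le\varepsilon_j^3$. The memory of level $j$ consists of $\nu$ integer registers that are updated at the times $kg_j$, $k\in\mathbb Z$. Its essential property is that each update has few possible increments.

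**Lemma 3** *There are integers $M_j\ge1$, finite sets $\Gamma_j\subset\mathbb Z^\nu$, and maps $c_{j,k}:U\to\{0,\dots,M_j-1\}^\nu$ with the following properties.*

*(a) The value $c_{j,k}(u)$ depends only on $u$ on $(-\infty,(k-2)g_j]$.*

*(b) We have $c_{j,k+1}(u)-c_{j,k}(u)\in\Gamma_j$, $\log_2|\Gamma_j|=O(\varepsilon_j^{-1/2})$, and $\nu\log_2M_j\le(1+o(1))H(\varepsilon_j)$.*

*(c) Say that $(u,t)$ and $(u',t')$ match at level $j$ if $c_{j,k}(u)=c_{j,k'}(u')$ for some $k,k'$ with $|t-kg_j|\le2g_j$ and $|t'-k'g_j|\le2g_j$. There are numbers $\zeta_j\to0$ such that, for large $j$, matching pairs satisfy*
$$d_T(u_t,u'_{t'})\le2\varepsilon_j-\varepsilon_j^2,\qquad d(u_t,u'_{t'})\le\zeta_j.$$

**Proof of Lemma 3** We omit $j$. Put $B=\lceil\varepsilon^{-1/2}\rceil$ and $\varepsilon'=\varepsilon-2\varepsilon^2$. We define $B+1$ symbols of $u$ at any time $s$, resolving all ties by the least index.

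For $1\le i\le B$, symbol $i$ describes the piece $\tau\mapsto u(s-\tau)$ on $[(i-1)T/B,iT/B]$. It records the starting point using an $\varepsilon^2$-net of $A$. It also records which of $\mathcal N(KT/(B\varepsilon'))$ sets of diameter at most $2\varepsilon'$ contains the translated piece. Pieces with equal symbols differ by at most $2\varepsilon-2\varepsilon^2$. By Proposition 1, a symbol fits in
$$b=(1+o(1))H(\varepsilon)/B$$
bits.

Symbol $0$ records the point nearest to $u_{\max(s,0)}$ among the first $2^b$ terms of a fixed dense sequence in $V^{\rm res}$. By total boundedness, the distance to that point tends to zero uniformly as $b\to\infty$.

At update $k$, the stored symbol $i$ is the one at time $(k_i-2)g$, where $k_i$ is the largest integer not exceeding $k$ that is congruent to $i$ modulo $B+1$. Distribute the stored symbols among fixed digit positions of the $\nu$ registers in base $2^b$. This defines $c_k$, with $M=2^{b\lceil(B+1)/\nu\rceil}$, and gives (a). Each update changes at most one digit, so we can take $|\Gamma|\le(B+1)2^{b+1}$. Together with $\nu\log_2M\le b(B+\nu)$, this gives (b).

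In (c), every stored symbol was sampled within $(B+4)g=O(\varepsilon^{5/2})$ of the respective time $t$ or $t'$. Hence, $d_T\le2\varepsilon-2\varepsilon^2+O(\varepsilon^{5/2})$. The estimate for $d$ follows from symbol $0$ and Eq. (1). □

The next lemma turns separation of the outputs into a bound on the degree.

**Lemma 4** *Let $\mathbb F$ be bounded, $a\ge0$, and $\delta,\eta>0$. Suppose that a target $f$ has oscillation at most $\Omega$ and that $|f(u_t)-f(u'_{t'})|\le2a$ whenever $|x_u(t)-x_{u'}(t')|\le\delta$. Then, a polynomial of degree at most $C(1+\Omega/(\delta\eta))$ approximates $f$ with error at most $a+\eta$. The constant $C$ depends only on $m$ and the output bound.*

**Proof of Lemma 4** Following McShane's extension formula [19], put
$$G(x)=a+\inf_{u',t'}\Big(f(u'_{t'})+\frac\Omega\delta|x-x_{u'}(t')|\Big).$$
At $x=x_u(t)$, every term of the infimum is at least $f(u_t)-2a$, and one term equals $f(u_t)$. Thus, $|G(x_u(t))-f(u_t)|\le a$. The function $G$ is $\Omega/\delta$-Lipschitz. By Jackson's theorem in several variables [20], an $L$-Lipschitz function on a fixed cube is approximated within $O(L/D)$ by a polynomial of total degree at most $D$. We apply this to $G$. □

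**Proposition 2** *Let $\mathbb F$ be bounded and $\delta_j\in(0,1]$. Suppose that, for every $j$, pairs with $|x_u(t)-x_{u'}(t')|\le\delta_j$ match at level $j$. Then, $\mathbb F$ is universal and $D_{\mathbb F}(\varepsilon_j)=O(\delta_j^{-1}\varepsilon_j^{-2})$ as $j\to\infty$.*

**Proof of Proposition 2** A uniformly continuous target on the totally bounded space $V^{\rm res}$ is bounded. By Lemma 3(c), Lemma 4 applies to it with arbitrarily small $a$ and $\eta$. This proves universality. For targets in $\mathbb F_T^*$, take $a=\varepsilon_j-\varepsilon_j^2/2$, $\eta=\varepsilon_j^2/2$, and $\Omega=\operatorname{diam}A$. □

If jumps are allowed, it suffices to write the levels one below another.

**Proof of Theorem 4(a)** Take $\nu=m$ and $J=8$. Put $\rho_0=1$, $\rho_j=\rho_{j-1}/(4M_j)$, and
$$x_u(t)=\sum_{j\ge1}\rho_j\,c_{j,\lfloor t/g_j\rfloor}(u).$$
This reservoir is causal and bounded. Every coordinate of the sum over levels greater than $i$ lies in $[0,\rho_i/3]$. Thus, two outputs whose registers first differ at level $i$ are at least $2\rho_i/3$ apart. Proposition 2 applies with $\delta_j=\rho_j/2$, and Lemma 3(b) gives $m\log_2(1/\delta_j)\le(1+o(1))S_j$. □

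### Existence of an optimal reservoir with smooth outputs

Let $m\ge3$, $\nu=m-1$, and $J=\nu+6$. Both $1/g_j$ and $h_j/g_{j+1}$ are integers. We use one dimension for a periodic clock and the other $\nu$ for the registers.

A register that moves continuously passes through values that represent other inputs. To avoid this ambiguity, we first shift the register vector into a *lane* that identifies the increment. We then move one register at a time and finally leave the lane. The lane cannot be read while the shift is very small. At those times, the next level supplies the missing information.

Put $\chi(s)=\exp(-(\ln s)^2)$ for $s>0$ and $\chi(s)=0$ for $s\le0$. This function is smooth and increases on $[0,1]$. Define
$$\psi(s)=\frac{\chi(s)}{\chi(s)+\chi(1-s)},\qquad\varphi(s)=\psi(s+2)\,\psi(\nu+2-s).$$
The function $\psi$ equals $0$ for $s\le0$, equals $1$ for $s\ge1$, and satisfies $\psi\ge\chi/2$ on $[0,1]$. The function $\varphi$ equals $1$ on $[-1,\nu+1]$ and vanishes outside $(-2,\nu+2)$.

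*Step $(j,k)$* is the time interval
$$t=kg_j+sh_j,\qquad-3\le s<\nu+3.$$
We call $kg_j$ its *anchor* and $s$ the *local time*. For $j\ge2$, its *parent* is the step of level $j-1$ that contains its anchor.

Put $\Delta_{j,k}=c_{j,k+1}-c_{j,k}$ and $\Lambda_j=\prod_{i\le j}|\Gamma_i|$. The *label* $\ell_{j,k}\in\{0,\dots,\Lambda_j-1\}$ encodes $\Delta_{j,k}$ and, if $j\ge2$, the label of the parent. We use one fixed injective encoding at each level.

Let $v_j=(1,(-1)^j,0,\dots,0)\in\mathbb R^\nu$, so that $v_j$ and $v_{j+1}$ are orthogonal. On step $(j,k)$, define the coordinates of $z_j(t)\in\mathbb R^\nu$ by
$$z_j^{(i)}(t)=4\Lambda_j\Big(c_{j,k}^{(i)}+\psi(s-i)\Delta_{j,k}^{(i)}\Big)+\varphi(s)\,\ell_{j,k}\,v_j^{(i)}\qquad(1\le i\le\nu).\tag{6}$$
Then, $|z_j|\le R_j:=4\Lambda_jM_j$. Finally, put
$$\gamma_j=\frac{\chi(h_j)}4,\qquad\rho_0=1,\qquad\rho_j=\frac{\gamma_j\rho_{j-1}}{8R_j},\qquad y_u(t)=\sum_{j\ge1}\rho_jz_j(t).\tag{7}$$
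The numbers $\gamma_j\le1/4$ decrease and $\rho_j\le\rho_{j-1}/2$. Hence,
$$\sum_{i>j}|\rho_iz_i(t)|\le\gamma_{j+1}\rho_j/4\qquad(j\ge0).\tag{8}$$

**Proposition 3** *The signal $y_u$ is causal and satisfies $|y_u|\le1$. It is infinitely differentiable, and each derivative is bounded uniformly in $u$ and $t$.*

**Proof of Proposition 3** By Lemma 3(a), $c_{j,k}$ and $\Delta_{j,k}$ are determined by time $(k-1)g_j$. The same holds for $\ell_{j,k}$ by induction on $j$. Indeed, the parent $(j-1,k')$ satisfies $k'g_{j-1}-3h_{j-1}\le kg_j$, and so
$$(k'-1)g_{j-1}\le kg_j-(J-3)h_{j-1}\le(k-1)g_j.$$
Step $(j,k)$ begins after $(k-1)g_j$, which proves causality. The bound on $y_u$ follows from Eq. (8).

On both sides of the boundary between steps $(j,k)$ and $(j,k+1)$, the signal $z_j$ equals the constant $4\Lambda_jc_{j,k+1}$. Thus, $z_j$ is smooth. The $r$th derivative of $\rho_jz_j$ is bounded by
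$$C_r\rho_jR_jh_j^{-r}\le C_r\exp\big(-(\ln h_j)^2+r|\ln h_j|\big).$$
These bounds are summable in $j$ for every $r$. □

The following proposition shows that the superposition can be read at every instant.

**Proposition 4** *Suppose that $t-t'\in\mathbb Z$ and $|y_u(t)-y_{u'}(t')|\le\rho_N/8$ for some level $N$. Let the steps $(N,k)$ and $(N,k')$ contain $t$ and $t'$, respectively. Then,*
$$c_{N,k}(u)=c_{N,k'}(u')\quad\text{or}\quad c_{N,k+1}(u)=c_{N,k'+1}(u').$$

**Proof of Proposition 4** Because $t-t'$ is a multiple of every $g_j$, the two pairs have the same local time $s_j$ at each level. Let $Z_j$ be the difference between their values of $z_j$. Let $\lambda_j$ be the difference between their current labels, so that $|\lambda_j|<\Lambda_j$. By Eq. (8),
$$\frac1{\rho_j}\Big|\sum_{i\le j}\rho_iZ_i\Big|\le\frac{\rho_N}{8\rho_j}+\frac{\gamma_{j+1}}2\le\begin{cases}\gamma_{j+1}&(j<N),\\[2pt]1/4&(j=N).\end{cases}\tag{9}$$

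Let $j\le N$ and suppose that $Z_i=0$ for all $i<j$. Then, $|Z_j|\le1/4$. We show that the old or the new register vectors of level $j$ agree and that $Z_j=0$ if $j<N$. The proposition then follows by induction.

First, suppose that $s_j\in[-1,\nu+1]$, so that $\varphi(s_j)=1$. At least one of $\psi(s_j-1)$ and $\psi(s_j-2)$ is $0$ or $1$. The corresponding coordinate of $Z_j$ lies in $4\Lambda_j\mathbb Z\pm\lambda_j$. Being an integer of absolute value at most $1/4$, it is zero. Hence, $\lambda_j=0$, and the increments agree. By Eq. (6), $Z_j$ is now $4\Lambda_j$ times the difference between the old register vectors. Therefore, these vectors agree and $Z_j=0$.

Second, suppose that $s_j\notin[-1,\nu+1]$. No register is moving, and
$$Z_j=4\Lambda_j(c-c')+\varphi(s_j)\lambda_jv_j,$$
where $c,c'$ are both old or both new register vectors. The second term has norm less than $\Lambda_j$. Hence, $c=c'$ and $Z_j=\varphi(s_j)\lambda_jv_j$.

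It remains to exclude $Z_j\ne0$ in the second case when $j<N$. If $Z_j\ne0$, then $\lambda_j\neq0$, and Eq. (9) gives $0<\varphi(s_j)\le\gamma_{j+1}$. Let $s^*\in\{-2,\nu+2\}$ be the value nearer to $s_j$. Then, $|s_j-s^*|<1$ and
$$\tfrac12\chi(|s_j-s^*|)\le\varphi(s_j)\le\tfrac14\chi(h_{j+1}),$$
so $|s_j-s^*|\le h_{j+1}$.

Let $t^*$ be the time with local time $s^*$ in the level-$j$ step containing $t$. It is a multiple of $h_j$, and hence of $g_{j+1}$. Moreover, $|t-t^*|\le h_{j+1}$. Thus, $t^*$ is the anchor of the level-$(j+1)$ step containing $t$, and $s_{j+1}\in[-1,1]$. The parent of that step is the current step of level $j$. The same statements hold for $t'$.

For $s_{j+1}\in[-1,1]$, Eq. (6) gives
$$Z_{j+1}\in4\Lambda_{j+1}\mathbb Z^\nu+\lambda_{j+1}v_{j+1}.$$
Take the inner product of $(\rho_jZ_j+\rho_{j+1}Z_{j+1})/\rho_{j+1}$ with $v_{j+1}$. The term containing $Z_j$ vanishes because $v_j$ is orthogonal to $v_{j+1}$. The result lies in $4\Lambda_{j+1}\mathbb Z+2\lambda_{j+1}$, and its absolute value is at most $1/2$ by Eq. (9) at level $j+1$. Hence, $\lambda_{j+1}=0$. Equal labels have equal parent labels, so $\lambda_j=0$. This is a contradiction, which proves Proposition 4. □

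**Proof of Theorem 4(b)** Writing $y=y_u(t)$, define
$$x_u(t)=\big((2+y^{(1)})\cos2\pi t,\ (2+y^{(1)})\sin2\pi t,\ y^{(2)},\dots,y^{(\nu)}\big)\in\mathbb R^m.\tag{10}$$
By Proposition 3, this reservoir is causal and bounded and has the required smoothness.

Suppose that $|x_u(t)-x_{u'}(t')|\le\delta$. Comparing radii and angles in the first two coordinates shows that $|y_u(t)-y_{u'}(t')|\le2\delta$ and that $t-t'$ is within $\delta$ of an integer. Increase one of the times by at most $\delta$ to make their difference an integer. By Proposition 3, the two values of $y$ then differ by at most $C_0\delta$, where $C_0\ge1$ is a constant.

Take $\delta=\delta_j=\rho_j/(8C_0)$. Proposition 4 applies to the shifted times at level $j$. Because $\delta_j\le\chi(h_j)\le h_j$, the update times of the equal register vectors are within $(J+4)h_j\le2g_j$ of the original times. Thus, the original pairs match at level $j$, and Proposition 2 applies.

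Finally, Lemma 3(b) gives $\log_2\Lambda_i=O(\varepsilon_i^{-1/2})$, and we have $\log_2(1/\gamma_i)=O(e_i^2)$. By Eq. (7),
$$\nu\log_2\frac1{\delta_j}=\sum_{i\le j}\Big(\nu\log_2M_i+O(\varepsilon_i^{-1/2})\Big)\le(1+o(1))S_j.$$
Proposition 2 now proves Theorem 4(b). □

Combining the bounds gives the table in the introduction.

**Corollary 1** *Fix $T>0$. Among universal $m$-output reservoirs, the following statements hold.*

*(a) If $k$ outputs must be input-continuous, where $0\le k<m$, the minimum of $E(\mathbb F)$ is $1/(m-k)$. The same holds if they must have fading memory.*

*(b) If $m\ge3$ and one output must be time-continuous, the minimum of $E(\mathbb F)$ is $1/(m-1)$. The same holds if all outputs must be smooth as in Theorem 4(b).*

**Proof of Corollary 1** Theorems 1 and 3 give the lower bounds. For $e_j=(j+1)^2$, we have $S_j\sim H(\varepsilon_j)$. Hence, Theorem 4 gives the upper bounds. For (a), we use Theorem 4(a) with $m-k$ outputs and add $k$ zero outputs. □

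A different sequence controls every accuracy. For $e_j=j+1$, we have $S_j\le2H(\varepsilon_j)$. Because $D_{\mathbb F}$ is monotone, the smooth reservoir then satisfies
$$1-o(1)\le\frac{(m-1)\log_2D_{\mathbb F}(\varepsilon)}{H(\varepsilon)}\le4+o(1)\qquad(\varepsilon\to0).\tag{11}$$

The exponents are not specific to polynomial readouts. Say that $\delta\in(0,1]$ is *tolerated* at accuracy $\varepsilon$ if every target in $\mathbb F_T^*$ has a readout, of any form, whose error is at most $\varepsilon$ under all output perturbations of norm at most $\delta$. Let $\delta_{\mathbb F}(\varepsilon)$ be the supremum of the tolerated values, or zero if there are none.

**Corollary 2** *For bounded universal reservoirs, Corollary 1 remains true when $D_{\mathbb F}(\varepsilon)$ is replaced with $1/\delta_{\mathbb F}(\varepsilon)$ in Eq. (2).*

**Proof of Corollary 2** If $\delta$ is tolerated, outputs within distance $\delta$ have target values within $2\varepsilon$. Lemma 4 gives $D_{\mathbb F}(\varepsilon+\varepsilon^2)=O(\delta^{-1}\varepsilon^{-2})$. Because $H(\varepsilon+\varepsilon^2)\sim H(\varepsilon)$, the lower bounds carry over.

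In the constructions, outputs within distance $\delta_j$ have target values within $2\varepsilon_j$ for large $j$. Given a measurement, take the midpoint of the infimum and supremum of the target values whose outputs are within $\delta_j/2$ of it. This readout shows that $\delta_j/2$ is tolerated at accuracy $\varepsilon_j$. □

## Conclusion

We determined the optimal readout exponent of universal finite reservoirs for Lipschitz inputs and Lipschitz targets with a given memory length. Outputs with fading memory contribute nothing to the exponent because they are constant on a set of inputs of nearly full entropy. One time-continuous output forces nearly all the entropy through a hyperplane and therefore costs one dimension. For $m\ge3$, this is the whole cost of regularity in time: the other $m-1$ dimensions can be used fully, even when every output is smooth.

The reservoirs that we constructed are mathematical examples. They use a clock and, as Theorem 1 requires, depend discontinuously on the input. They attain the optimal exponent along a sequence of accuracies. We do not know whether one reservoir can attain it as a full limit, that is, whether the constant $4$ in Eq. (11) can be reduced to $1$.
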